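# NCAirCut: CSI-Free Convex Federated Learning at Near-Optimal Uplink Cost in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-coherent detection allows federated learning (FL) over a fading multiple access channel without channel state information (CSI). This paper asks how many uplink channel uses are needed, without CSI, to minimize an average of $n$ non-negative convex losses in $d$ dimensions to within a factor $1+\varepsilon$, plus a polynomially small additive tolerance. For $n\ge d$, small $\varepsilon$, i.i.d. Rayleigh fading at a fixed signal-to-noise ratio (SNR) of at least 0 dB, and a free downlink, the answer is $d\min\{n,d/\varepsilon^2\}$ up to logarithmic factors. It becomes $d\min\{n,d/\varepsilon\}$ for losses with convex square roots, such as least squares. The converse holds for all interactive protocols. The $n$-independent upper bounds are attained by *NCAirCut*, which combines rectified tangents with over-the-air importance sampling. It needs no smoothness, no bound on gradients or heterogeneity, and no knowledge of the path losses. Scheduled orthogonal access needs $\Omega(n)$ channel uses for the same task.

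## I. Introduction

Over-the-air FL (AirFL) uses the superposition of radio signals to aggregate the local updates of FL [1]–[3]. Coherent designs must estimate every device's channel, which becomes expensive in large networks. Non-coherent designs avoid this step by carrying information in the received energy. This approach was developed for decentralized learning in [4]. For server-based learning, NCAirFL [5] rectifies dithered updates and attains the rate $\mathcal O(1/\sqrt T)$ after $T$ rounds on smooth non-convex losses. Later work adds device scheduling [6] and other unbiased energy estimators [7], [8].

The server-based results leave three issues open: (*i*) the analysis in [5] assumes smoothness, bounded gradients and bounded heterogeneity; (*ii*) unbiased energy aggregation requires compensation of the large-scale channel gains; and (*iii*) the guarantees concern particular schemes, so they do not say what the best CSI-free protocol can do. The converses in [9], [10] address (*iii*) only for channels without fading.

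Issue (*i*) has been studied for wired networks, where the communication cost grows at least linearly with the number of machines [11]–[13]. Sparsification offers a way to contact fewer devices. A sum of norms can be approximated within a factor $1+\varepsilon$ by about $d/\varepsilon^2$ of its terms [14]. However, no comparable summary exists for general convex losses, or even for logistic regression [15].

The starting point of this paper is a feature of [5]: a non-coherent receiver measures sums of *non-negative* numbers with a *relative* error. Training losses are non-negative, so we ask for relative accuracy in the loss, and we apply the rectifier to the tangent of each local loss. The results are as follows.

- NCAirCut minimizes any average of non-negative convex losses within a factor $1+\varepsilon$ from about $d/\varepsilon^2$ subgradients. It uses about $d^2/\varepsilon^2$ uplink channel uses, whatever the value of $n$. The range of the global loss and the additive tolerance enter only through logarithms. For losses with convex square roots, $1/\varepsilon^2$ improves to $1/\varepsilon$. The fading must be independent across channel uses with a bounded fourth moment, and every SNR must be at least 0 dB.
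- Under Rayleigh fading at a fixed SNR and for $n\ge d$, no interactive protocol improves by more than logarithmic factors on the better of NCAirCut and a classical cutting-plane method.
- Scheduled orthogonal access needs $\Omega(n)$ channel uses, even at constant $\varepsilon$.

NCAirCut draws on several known ideas: continuous exponential weights [16], truncated linear models [17], adaptive sampling of violated constraints [18], and importance weights averaged under a log-concave law [14]. To our knowledge, the relative-error guarantee for arbitrary non-negative convex losses is new even with noiseless links.

## II. System Model

This section states the learning problem and then defines the class of CSI-free protocols. We write $[n]=\{1,\dots,n\}$ and $(x)^+=\max(0,x)$. Logarithms are natural unless a base is shown.

### A. Learning Problem

A server and $n$ devices know a convex body $\Theta\subset\mathbb R^d$. Device $i$ alone knows its empirical loss $f_i:\Theta\to[0,\infty)$, and it can evaluate values and subgradients of that loss. The goal is to solve

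$$\mathrm{(P0)}:\quad \min_{\theta\in\Theta}\ f(\theta)\triangleq\frac1n\sum_{i=1}^n f_i(\theta),$$

whose optimal value is $f^*$. We treat losses for which $f_i^{1/q}$ is convex, with $q\in\{1,2\}$. The case $q=1$ covers all convex losses, including the hinge and logistic losses. The subclass $q=2$ includes least squares and the squared hinge loss.

A protocol is *$(\varepsilon,\nu)$-accurate* on a class of instances if, on each instance, the server outputs $\hat\theta\in\Theta$ with

$$\Pr\big[f(\hat\theta)\le(1+\varepsilon)f^*+\nu\big]\ge0.99. \tag{1}$$

The symbols $\tilde{\mathcal O}$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $L\triangleq\log(d/(\varepsilon\nu))$.

### B. Communication Model

A channel use is one subcarrier in one symbol period. In channel use $k\in[K]$, the server receives

$$y_k=\sum_{i=1}^n\sqrt{\kappa_i}\,h_{ik}x_{ik}+\xi_k. \tag{2}$$

Here $\kappa_i$ is the large-scale gain, and $\xi_k\sim\mathcal{CN}(0,\sigma^2)$ is independent noise. The fading coefficients $h_{ik}$ have zero mean and unit variance and are independent across devices and channel uses. No party observes them. The power constraint is $\frac1K\sum_k\mathbb E|x_{ik}|^2\le P_i$, and we define $\mathrm{SNR}_i=P_i\kappa_i/\sigma^2$.

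As in [5], the downlink is noiseless and is not counted. In a *CSI-free protocol*, $x_{ik}$ is therefore an arbitrary function of $f_i$, of $y_1,\dots,y_{k-1}$, and of private and shared randomness. The cost of the protocol is $K$. The protocol uses *orthogonal access* if, in each channel use, only one device scheduled by the server may transmit.

## III. Non-Coherent Over-the-Air Cuts (NCAirCut)

In round $t=0,\dots,T-1$, the server holds a log-concave density $p^{(t)}\propto\exp(-\psi^{(t)})$ on $\Theta$, with $\psi^{(0)}=0$. It broadcasts the mean $\theta^{(t)}$ and the covariance $\Sigma^{(t)}$ of this density. These define the whitening map

$$\omega^{(t)}(\theta)=(\Sigma^{(t)})^{-1/2}(\theta-\theta^{(t)}).$$

**Rectified tangents.** The function $(f_i+\nu)^{1/q}$ is convex. Device $i$ computes its value $a_i$ and a subgradient $g_i$ at the interior point $\theta^{(t)}$, and sets

$$v_i=(\Sigma^{(t)})^{1/2}g_i,\qquad w_i=a_i^q+\|v_i\|^q,\qquad(\alpha_i,u_i)=\frac{(a_i,v_i)}{w_i^{1/q}}. \tag{3}$$

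Its *cut* is the function

$$\ell_i(\theta)=\Big(\big(\alpha_i+\langle u_i,\omega^{(t)}(\theta)\rangle\big)^+\Big)^q. \tag{4}$$

The subgradient inequality gives

$$0\le w_i\ell_i\le f_i+\nu\ \text{ on }\Theta,\qquad w_i\alpha_i^q=f_i(\theta^{(t)})+\nu. \tag{5}$$

**Non-coherent OR slots.** An *OR slot* consists of $M$ channel uses. Each device either signals, by sending $\sqrt{P_i}$ throughout the slot, or stays silent. The server averages $\exp(-|y_k|^2/\sigma^2)$ over the slot. It declares that some device signalled if the average is below a threshold, given in Appendix C.

**Over-the-air importance sampling.** Device $i$ draws an exponential clock of rate $w_i/n$. The smallest clock belongs to device $i$ with probability proportional to $w_i$ [19]. Each device rounds its clock to a binary key, and the smallest key is found by bitwise arbitration [20]. Starting from the most significant bit, the remaining contenders whose bit is 0 signal in an OR slot. If the server announces a signal, the other contenders withdraw.

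**Update.** The winner quantizes $(\alpha_i,u_i)\in[-1,1]^{d+1}$ with Euclidean error at most $\gamma=1/(4000T^3)$. It sends the result using one OR slot per bit. The server forms the corresponding cut $\hat\ell^{(t)}$ from (4) and sets

$$\psi^{(t+1)}=\psi^{(t)}+\eta\,\hat\ell^{(t)}. \tag{6}$$

Thus $\psi^{(t)}$ remains convex and non-negative. Algorithm 1 collects these steps.

> **Algorithm 1: NCAirCut**
>
> **Input:** step size $\eta$, number of rounds $T$, tolerance $\nu$, exponent $q$.
>
> Set $\psi^{(0)}=0$. For $t=0,\dots,T-1$:
> 1. *Server:* broadcast $\theta^{(t)}$ and $\Sigma^{(t)}$.
> 2. *Devices, in parallel:* compute (3), draw the clocks, and run the arbitration.
> 3. *Winner:* transmit the quantized pair $(\alpha_i,u_i)$.
> 4. *Server:* apply (6).
>
> **Output:** $\hat\theta=\theta^{(t)}$ for a uniformly random $t\in\{0,\dots,T-1\}$.

Each cut shrinks the total mass of $\exp(-\psi^{(t)})$ by a controlled factor.

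**Lemma III.1 (Contraction).** *Let $p$ be a log-concave density with whitening map $\omega$. Let $\ell=((\alpha+\langle u,\omega\rangle)^+)^q$, where $\alpha\ge0$ and $\alpha^q+\|u\|^q=1$. Then $1/64\le\mathbb E_p\ell\le1$ and, for $0<\eta\le5\cdot10^{-5}$,*

$$-\log\mathbb E_p\,e^{-\eta\ell}\ \ge\ \eta\max\{\alpha^q,1/128\}-(2-q)\eta^2. \tag{7}$$

The proof is in Appendix A. The rectifier is responsible for the floor $1/128$. When the local gradients are large and nearly cancel, $\alpha$ is typically small, and unrectified tangents would add mostly noise. Rectified tangents still remove mass, while (5) keeps them small on average near the optimum.

## IV. Convergence Analysis and Optimality of NCAirCut

We make two assumptions.

**Assumption 1 (Non-negative convex losses).** Each $f_i\ge0$ is continuous, $f_i^{1/q}$ is convex, and $f\le1$ on $\Theta$. This class of instances is denoted by $\mathcal F_q$.

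The bound $f\le1$ only fixes the unit in which $\nu$ is measured. A single local loss may be as large as $n$.

**Assumption 2 (Audible devices).** $\mathrm{SNR}_i\ge1$ and $\mathbb E|h_{ik}|^4\le\mu_4$ for all $i,k$. The server knows $\sigma^2$ and $\mu_4$. The gains $\kappa_i$ and the fading laws may be unknown.

**Theorem IV.1 (Convergence).** *Let Assumption 1 hold, and let $T\ge d$, $0<\nu\le1/2$ and $0<\eta\le5\cdot10^{-5}$. In the ideal execution of Algorithm 1, where the smallest clock always wins and all bits are delivered correctly,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\left[\frac{f(\theta^{(t)})-f^*}{f(\theta^{(t)})+\nu}\right]\le\underbrace{\frac{128\,\big(2d\log(T/\nu)+4\big)}{\eta T}}_{\text{Initialization error}}+\underbrace{128\,(2-q)\,\eta}_{\text{Sampling error}}. \tag{8}$$

*Proof:* See Appendix B. ∎

The bound (8) contains neither $n$ nor any measure of smoothness or heterogeneity. For $q=2$ the sampling error vanishes, so a constant step size can be used. The next theorem accounts for the noisy channel.

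**Theorem IV.2 (Achievability).** *Under Assumption 2, for all $n$, $d$ and $\varepsilon,\nu\in(0,1/2]$, there is a CSI-free protocol that is $(\varepsilon,\nu)$-accurate on $\mathcal F_q$ and uses*

$$K\le C\,d\,\min\Big\{n+d,\ \frac d{\varepsilon^{2/q}}\Big\}\,L^3 \tag{9}$$

*channel uses, where $C$ depends only on $\mu_4$.*

*Proof:* See Appendix C. ∎

NCAirCut attains the second term of the minimum. The first term follows from the classical center-of-gravity method [21], applied with one epigraph variable per device as in multicut methods [22].

**Theorem IV.3 (Converse).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let the fading be Rayleigh, let $\mathrm{SNR}_i\le\rho$ for some $\rho\ge1$, and let $\Theta$ be the unit ball. If $\varepsilon\le\varepsilon_0$ and $\nu\le\varepsilon/(4d)$, then every CSI-free protocol that is $(\varepsilon,\nu)$-accurate on $\mathcal F_q$ satisfies*

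$$K\ge\frac{c\,d\,\min\{n,\ d/\varepsilon^{2/q}\}}{\log(1/\varepsilon)\,\log\big(d\log(3\rho)/\varepsilon\big)}. \tag{10}$$

*This holds even if all parties know the gains $\kappa_i$.*

*Proof:* See Appendices D and E. ∎

**Corollary IV.1 (Optimal uplink cost).** *In the setting of Theorem IV.3, suppose also that $n\ge d$, $\nu>0$, and $1\le\mathrm{SNR}_i\le\rho$ with $\rho$ fixed. Then the least possible number of channel uses is*

$$K^\star=\tilde\Theta\big(d\,\min\{n,\ d/\varepsilon^{2/q}\}\big).$$

The cost thus stops growing once the network has about $d/\varepsilon^{2/q}$ devices. This saturation requires simultaneous transmissions.

**Proposition IV.2 (Orthogonal access).** *Let $\Theta$ be the unit ball and $\nu<1/4$. Every orthogonal-access protocol that is $(\varepsilon,\nu)$-accurate on $\mathcal F_2$ has $K\ge0.98n$, at any SNR. If $n\ge1/\nu$, then $K\ge1/(6\nu)$ is necessary even for quadratic losses with $0\le f_i\le1$.*

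*Proof:* See Appendix E. ∎

## V. Comparison with Benchmarks

Table I compares the guarantees. The comparison is analytical, and the constants in our bounds have not been optimized.

**Table I: Uplink cost of the considered schemes**

| Scheme | Losses and target | Uplink cost | Channel knowledge |
|---|---|---|---|
| NCAirFL [5] | Smooth, possibly non-convex, bounded gradients and heterogeneity; squared gradient norm $\Delta$ | $\mathcal O(d/\Delta^2)$ | Large-scale gains |
| Center of gravity [21] | $\mathcal F_1$; target (1) | $\tilde{\mathcal O}(d^2)$ exact sums | Ideal aggregation |
| Any orthogonal access | $\mathcal F_q$; target (1) | At least $0.98n$ | Gains may be known |
| **Theorem IV.2** | $\mathcal F_q$; target (1) | $\tilde{\mathcal O}(d\min\{n+d,d/\varepsilon^{2/q}\})$ | **No gains needed** |
| **Any CSI-free protocol** (Theorem IV.3) | $\mathcal F_q$; target (1) | $\tilde\Omega(d\min\{n,d/\varepsilon^{2/q}\})$ | Gains may be known |

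At constant $\varepsilon$, NCAirCut matches the center-of-gravity method with ideal aggregation up to logarithms. If $f^*=0$, it reaches loss $\nu$ in $\mathcal O(d\log(d/\nu))$ rounds and $\mathcal O(d^2\log^3(d/\nu))$ channel uses. In a large network, orthogonal access needs $\Omega(1/\nu)$ channel uses even for bounded losses, which is exponentially worse in its dependence on $\nu$.

At high relative accuracy, the lack of CSI has a price. For $n\ge d$, every CSI-free protocol exceeds the ideal benchmark by a factor $\tilde\Omega(\min\{n/d,\varepsilon^{-2/q}\})$.

## VI. Conclusions

This paper determined, up to logarithmic factors, the uplink cost of CSI-free convex FL to relative accuracy, for $n\ge d$ and i.i.d. Rayleigh fading at a fixed SNR. The cost saturates as the network grows, and it is attained without bounds on heterogeneity or knowledge of the path losses.

Several questions remain. For $n<d$, the bounds (9) and (10) differ by a factor of about $d/n$, and we have not closed this gap. Non-convex losses and correlated fading are not covered. We have not analyzed computation: the server is assumed to compute exact moments of a log-concave density. Finally, NCAirCut shows the server individual subgradients, so it gives no privacy guarantee by itself.

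## Appendix

### A. Log-Concave Densities and Proof of Lemma III.1

Linear images of log-concave laws are log-concave. If $X$ is a real log-concave variable with mean 0 and variance 1, then its density is at most 1, and $\Pr[|X|>s]\le e^{1-s}$ [23, Lemmas 5.5 and 5.7]. The density bound gives $\mathbb E|X|\ge1/4$. Hence

$$\mathbb EX^+\ge\tfrac18,\qquad\Pr\big[X>\tfrac1{16}\big]\ge\tfrac1{256},\qquad\mathbb EX^4\le24e<66. \tag{11}$$

The middle bound follows from $\mathbb EX^+\le\frac1{16}+\Pr[X>\frac1{16}]^{1/2}$.

*Proof of Lemma III.1:* Put $\beta=\|u\|$. Under $p$, the cut has the law of $((\alpha+\beta X)^+)^q$ with $X$ as above, and so $\mathbb E\ell\le\alpha^q+\beta^q=1$. Apply the inequality $e^x\le1+x+x^2$, valid for $x\le1$, to $x=\eta(\mathbb E\ell-\ell)$. This gives

$$-\log\mathbb Ee^{-\eta\ell}\ge\eta\,\mathbb E\ell-\eta^2\operatorname{Var}\ell. \tag{12}$$

For $q=1$, Jensen's inequality and (11) give $\mathbb E\ell\ge\max\{\alpha,\beta/8\}\ge1/9$. Also $\operatorname{Var}\ell\le\mathbb E(\ell-\alpha)^2\le1$, which proves (7).

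For $q=2$, the variable $\ell-\alpha^2-2\alpha\beta X$ is non-negative by convexity, and it equals $\beta^2X^2$ when $X\ge0$. Thus $\mathbb E\ell\ge\alpha^2+\beta^2/64$. Moreover $|\ell-\alpha^2|\le\beta(2|X|+X^2)$, so $\operatorname{Var}\ell\le140\beta^2$. Since $140\eta\le1/128$, the right side of (12) is at least $\eta(\alpha^2+\beta^2/128)$, which proves (7). ∎

The following lemma controls the effect of quantization.

**Lemma A.1.** *Let $p\propto e^{-\psi}$ on a convex body $\Theta\subset\mathbb R^d$, with $\psi$ convex and non-negative. Then its whitening map satisfies $\|\omega(\theta)\|\le8(d+\psi(\theta))$ for all $\theta\in\Theta$.*

*Proof:* Assume $\omega(\theta)\ne0$. Define $X(\cdot)=\langle\omega(\cdot),\omega(\theta)\rangle/\|\omega(\theta)\|$ and $A=\{X\ge-2\}\cap\Theta$. Chebyshev's inequality gives $p(A)\ge3/4$.

Let $\lambda=1/(2(d+\psi(\theta)))$. Since $\psi((1-\lambda)x+\lambda\theta)\le\psi(x)+\lambda\psi(\theta)$, we have

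$$p\big((1-\lambda)A+\lambda\theta\big)\ge(1-\lambda)^de^{-\lambda\psi(\theta)}p(A)\ge\tfrac38.$$

On this set $X\ge\lambda\|\omega(\theta)\|-2$. Since $p(X>2)\le1/4$, it follows that $\lambda\|\omega(\theta)\|\le4$. ∎

### B. Proof of Theorem IV.1

Let $\ell^{(t)}$ be the winner's unquantized cut, and define

$$\Delta_t=-\log\mathbb E_{p^{(t)}}e^{-\eta\ell^{(t)}},\qquad\Psi=\eta\sum_{t<T}\ell^{(t)},\qquad\mathcal Z_t=\frac1{\operatorname{vol}\Theta}\int_\Theta e^{-\psi^{(t)}}.$$

Jensen's inequality gives $\Delta_t\le\eta$. For both values of $q$, the quantization error satisfies

$$|\hat\ell^{(t)}-\ell^{(t)}|\le3\gamma\big(1+\|\omega^{(t)}\|\big)^2. \tag{13}$$

*Upper bound on $\mathcal Z_T$.* The right side of (13) has mean at most $12\gamma d$ under $p^{(t)}$. Hence

$$\mathcal Z_{t+1}/\mathcal Z_t\le e^{-\Delta_t}+12\gamma d\le e^{-\Delta_t+24\gamma d}.$$

As $T\ge d$, we obtain $\log\mathcal Z_T\le1-\sum_t\Delta_t$.

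*Lower bound on $\mathcal Z_T$.* Let $\theta^*$ minimize $f$, and let $\mathcal S=(1-\nu/T)\theta^*+(\nu/T)\Theta$. This set has relative volume $(\nu/T)^d$, and $f\le f^*+\nu/T$ on it. Let $\bar\Psi$ be the average of $\Psi$ over $\mathcal S$. We claim that every execution satisfies

$$\sum_t\Delta_t\le\bar\Psi+d\log(T/\nu)+\log(T+1)+3. \tag{14}$$

This is trivial if $\bar\Psi>T$. Otherwise, by Markov's inequality, $\Psi\le\bar\Psi+1$ on at least a fraction $1/(T+1)$ of $\mathcal S$. At such a point $\theta$, we show by induction on $t$ that

$$\psi^{(t)}(\theta)\le\eta\sum_{t'<t}\ell^{(t')}(\theta)+t/T.$$

Indeed, this bound implies $\psi^{(t)}(\theta)\le T+2$, so Lemma A.1 gives $\|\omega^{(t)}(\theta)\|\le32T$. The next error (13) is then at most $3\gamma(33T)^2\le1/T$. Therefore

$$\mathcal Z_T\ge(\nu/T)^d\,(T+1)^{-1}e^{-\bar\Psi-2}.$$

Comparing the two bounds on $\mathcal Z_T$ proves (14).

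*Expected progress.* Condition on the history before round $t$, and put

$$W=\frac1n\sum_iw_i,\qquad A=\frac{f(\theta^{(t)})+\nu}W,\qquad\delta_t=\frac{f(\theta^{(t)})-f^*}{f(\theta^{(t)})+\nu}.$$

Device $i$ wins with probability $w_i/(nW)$, and $W\ge\nu$. By (5), the winner's $\alpha_i^q$ has mean $A$. Lemma III.1 therefore gives

$$\mathbb E\Delta_t\ge\eta\max\{A,1/128\}-(2-q)\eta^2.$$

For $\theta\in\mathcal S$, (5) also gives

$$\mathbb E\,\ell^{(t)}(\theta)\le\frac{f(\theta)+\nu}W\le A(1-\delta_t)+\frac1T.$$

Since $\delta_t\in[0,1]$, it follows that

$$\mathbb E\big[\Delta_t-\eta\ell^{(t)}(\theta)\big]\ge\frac{\eta\delta_t}{128}-\frac\eta T-(2-q)\eta^2.$$

Average over $\theta\in\mathcal S$, sum over $t$, take total expectations and apply (14). Using $\log(T+1)\le d\log(T/\nu)$ yields (8). ∎

### C. Proof of Theorem IV.2

*OR slots.* Let $s$ be the noiseless part of (2), divided by $\sigma$. Then

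$$\mathbb E\big[\exp(-|y_k|^2/\sigma^2)\,\big|\,s\big]=\tfrac12\exp(-|s|^2/2).$$

If no device signals, the mean of the statistic is $1/2$. Otherwise $\mathbb E|s|^2\ge1$ and $\mathbb E|s|^4\le(\mu_4+3)(\mathbb E|s|^2)^2$. The Paley–Zygmund inequality then gives $\Pr[|s|^2\ge1/2]\ge1/(4(\mu_4+3))$, so the mean is at most $\frac12-\frac1{40(\mu_4+3)}$.

Place the threshold halfway between these two values. By Hoeffding's inequality, a protocol with $B$ OR slots and $M=\mathcal O(\log(2B))$ makes no detection error with probability at least $0.996$.

*Keys.* By (5) and Lemma III.1, $w_i\le64\,\mathbb E_{p^{(t)}}[f_i+\nu]$. Hence $\nu\le W\le96$. A device's key is the integer part of $10^6T$ times its clock, capped at $2^b-1$, where $b=\lceil\log_2(1+10^{10}T^2/\nu)\rceil$.

The smallest clock has mean $1/W\le1/\nu$, so it reaches the cap with probability at most $10^{-4}/T$. Given the winner, the gap to the next clock is exponential with rate at most $W$. This gap is therefore below $10^{-6}/T$ with probability at most $10^{-4}/T$. Altogether, the real and ideal executions agree with probability at least $0.995$.

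*The bound independent of $n$.* Take $\eta=\varepsilon/102400$ for $q=1$ and $\eta=5\cdot10^{-5}$ for $q=2$. With a suitable $T=\mathcal O(dL/\varepsilon^{2/q})$, the right side of (8) is at most $\varepsilon/400$. By Markov's inequality, the ideal output has $\delta_t\le\varepsilon/2$ with probability at least $0.995$. In that case $f(\hat\theta)+\nu\le(1+\varepsilon)(f^*+\nu)$, which proves (1).

Each round uses $\mathcal O(dL)$ slots, and $M=\mathcal O(L)$. Hence $K=\mathcal O(d^2L^3/\varepsilon^{2/q})$.

*The bound for $N\triangleq n+d\le d/\varepsilon^{2/q}$.* The server maintains a convex body in $\mathbb R^N$, starting from

$$\mathcal K_0=\Theta\times\Big\{\zeta\in\mathbb R_+^n:\sum_i\zeta_i\le2n\Big\}.$$

Let $\mathcal G\subset\mathcal K_0$ consist of the points $(\theta',\zeta')$ with

$$\theta'\in(1-\tfrac\nu2)\theta^*+\tfrac\nu2\Theta,\qquad\zeta'_i\ge f_i(\theta')\ \text{ for all }i,\qquad\sum_i\big(\zeta_i'-f_i(\theta')\big)\le\frac{\nu n}2.$$

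Its relative volume is at least $(\nu/4)^N$, and $\frac1n\sum_i\zeta'_i\le f^*+\nu$ on it.

In each round, the server broadcasts the centroid $(\theta,\zeta)$ and the covariance of the current body. The devices with $f_i(\theta)>\zeta_i$ signal in an OR slot and then arbitrate, using their indices as keys. There are two cases.

- If no device signals, then $f(\theta)\le\frac1n\sum_i\zeta_i$. The server records $\theta$ with this upper bound, and keeps the half-space $\sum_i\zeta_i'\le\sum_i\zeta_i$.
- Otherwise, the winner $i$ takes $g\in\partial f_i(\theta)$. The form $\langle g,\theta'-\theta\rangle-(\zeta_i'-\zeta_i)$ is negative on $\mathcal G$. It is a positive multiple of $\langle u,x\rangle$, where $u$ is a unit vector and $x\in\mathbb R^{d+1}$ is $(\theta',\zeta_i')$ whitened by its marginal mean and covariance. By Lemma A.1, $\|x\|\le8N$ on the current body. The winner sends a unit vector $\hat u$ with $\|\hat u-u\|\le1/(128N)$. The server keeps the half-space $\langle\hat u,x\rangle\le1/16$, which removes no point of $\mathcal G$ from the current body.

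By (11), every round removes at least a fraction $1/256$ of the volume. After more than $256N\log(4/\nu)$ rounds, some point of $\mathcal G$ must have been removed. This can only happen in a round whose recorded bound is at most $f^*+\nu$. The server outputs the recorded point with the smallest bound.

Here $\log N=\mathcal O(L)$, so each round uses $\mathcal O(dL)$ slots. Hence $K=\mathcal O(dNL^3)$. ∎

### D. What the Channel Reveals About a Sum

The notation in this subsection is local.

**Lemma D.1.** *Let $Z_1,\dots,Z_m$ be independent and uniform on $\{-1,1\}^d$. For $k\in[K]$, let $e_{ik}\ge0$ be a function of $Z_i$ and $r_1,\dots,r_{k-1}$. Suppose that $S_k=1+\sum_ie_{ik}$ never exceeds $\Gamma\ge3$. Given $Z$ and the past, let $r_k$ be exponential with mean $S_k$. Then*

$$\mathbb E\Big\|\mathbb E\Big[\sum_iZ_i\,\Big|\,r_1,\dots,r_K\Big]\Big\|^2\le K\big(130+40\log(m\log\Gamma)\big). \tag{15}$$

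Converses for wired protocols, such as [24], use the fact that the inputs stay independent given the transcript. Superposition destroys this property. We restore it for one pair of devices at a time, using auxiliary thresholds in the spirit of [25].

*Proof:* We omit the index $k$ when it is clear. Write $Z_{-i}$ for all inputs except $Z_i$, and $S_{-i}=S-e_i$.

**Step 1: Auxiliary variables.** Append to each $r_k$ a conditionally independent Gamma variable $\tau_k$ of shape 2 and rate $S_k$. Let $\Pi=(r_k,\tau_k)_{k\le K}$. The pair $(r,\tau)$ has density $\tau\exp(-\tau S)\Phi(S)$, where

$$\Phi(s)=s\exp(-r/s),\qquad\Phi'(s)=(1+r/s)\exp(-r/s),\qquad\Phi''(s)=r^2s^{-3}\exp(-r/s).$$

In particular, $\Phi$ is increasing and convex.

Given $(Z,\Pi)$, draw independent thresholds $U_{ik}\in[0,e_{ik}]$ with distribution function $u\mapsto\Phi(S_{-i}+u)/\Phi(S)$. Given $Z$ and the past, the triple $(r_k,\tau_k,U_{ik})$ then has law

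$$\big[\exp(-\tau e_i)\mathbf 1\{e_i\ge u\}\big]\;\tau\exp(-\tau S_{-i})\big(\Phi(S_{-i})\delta_0(du)+\Phi'(S_{-i}+u)\,du\big)\,dr\,d\tau. \tag{16}$$

Only the square bracket depends on $Z_i$. Hence, given $(Z_{-i},\Pi,U_i)$ with $U_i=(U_{ik})_k$, the input $Z_i$ has law

$$\pi_i(z)\propto\prod_k\exp(-\tau_ke_{ik}(z))\,\mathbf 1\{e_{ik}(z)\ge U_{ik}\}. \tag{17}$$

This law depends only on $(\Pi,U_i)$.

Let $\pi_i^{<k}$ be the law formed from the first $k-1$ factors of (17). Define

$$J(\tau,u)=\mathbb E_{\pi_i^{<k}}\big[\exp(-\tau e_{ik})\mathbf 1\{e_{ik}\ge u\}\big],\qquad J_{ik}=J(\tau_k,U_{ik}).$$

The $J_{ik}$ are the successive normalizing constants in (17). Therefore $2^d\pi_i(z)\le\prod_kJ_{ik}^{-1}$.

**Step 2: Reduction to pairs.** Let $\mu_{ij}$ be the mean of coordinate $j$ under $\pi_i$, conditioned on the earlier coordinates being those of $Z_i$. Put $G_{ij}=Z_{ij}-\mu_{ij}$. This variable is centered given $(Z_{-i},\Pi)$, and

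$$\mathbb E[Z_{ij}G_{ij}]=\mathbb EG_{ij}^2=1-\mathbb E\mu_{ij}^2.$$

Applying Jensen's inequality and expanding the square, we find

$$\mathbb E\Big(\mathbb E\Big[\sum_iZ_{ij}\Big|\Pi\Big]\Big)^2\le\mathbb E\Big(\sum_iZ_{ij}-\sum_iG_{ij}\Big)^2=\sum_i\mathbb E\mu_{ij}^2+\sum_{i\ne i'}\mathbb E[G_{ij}G_{i'j}]. \tag{18}$$

By Pinsker's inequality and the chain rule for relative entropy,

$$\sum_j\mathbb E\mu_{ij}^2\le2\,\mathbb E\,\mathrm{KL}(\pi_i\|\mathrm{Unif})\le2\sum_k\mathbb E\log\frac1{J_{ik}}. \tag{19}$$

**Step 3: Cross terms.** Fix $i\ne i'$ and let $S_0=S-e_i-e_{i'}$. We introduce a second coupling of the thresholds. Given $(Z,\Pi)$, the pairs $(U_{ik},U_{i'k})$ are independent over $k$, with joint distribution function

$$(u,u')\mapsto\Phi(S_0+u+u')/\Phi(S)\quad\text{on }[0,e_i]\times[0,e_{i'}].$$

This is a valid distribution function because $\Phi',\Phi''\ge0$. It has the same marginals as the independent coupling.

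Under the second coupling, the analogue of (16) depends on $Z_i$ and $Z_{i'}$ only through the product of their two square brackets. Given the other inputs, $\Pi$, $U_i$ and $U_{i'}$, the pair $(Z_i,Z_{i'})$ thus has law $\pi_i\otimes\pi_{i'}$. Hence $\mathbb E[G_{ij}G_{i'j}]=0$ under this coupling.

We now switch to the independent coupling, one index $k$ at a time. Let $\pi_i^{(k)}$ be (17) with $U_{ik}$ replaced by 0, and let $D_{ijk}$ be the resulting change in $\mu_{ij}$. Note that $D_{ijk}=0$ when $U_{ik}=0$.

Since the two couplings have equal marginals, the $k$-th switch changes $\mathbb E[G_{ij}G_{i'j}]$ by exactly the change in $\mathbb E[D_{ijk}D_{i'jk}]$. This change is at most the sum, over the two couplings at index $k$, of

$$\tfrac12\,\mathbb E\big[(D_{ijk}^2+D_{i'jk}^2)\,\mathbf 1\{U_{ik}>0,\ U_{i'k}>0\}\big].$$

The law of $(Z,\Pi,U_i)$ is the same at every stage of the switching.

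Condition on $(Z,\Pi,U_i)$ with $U_{ik}>0$. Set $s=S_{-i}+U_{ik}\le S$ and $\Lambda_{ik}=1+r_k/s$. Under the independent coupling, convexity of $\Phi$ gives

$$\Pr[U_{i'k}>0]=1-\frac{\Phi(S-e_{i'})}{\Phi(S)}\le\frac{e_{i'}}S\Big(1+\frac rS\Big)\le\frac{e_{i'}}s\Lambda_{ik}.$$

Under the second coupling,

$$\Pr[U_{i'k}>0]=1-\frac{\Phi'(s-e_{i'})}{\Phi'(s)}\le\frac{2e_{i'}}s\Lambda_{ik}.$$

The last inequality is trivial for $e_{i'}>s/2$. Otherwise it follows by integrating $(\log\Phi')'(x)\le r/x^2$ over $[s-e_{i'},s]$. Since $\sum_{i'\ne i}e_{i'}\le s$, these probabilities sum to at most $3\Lambda_{ik}$.

The weight $\Lambda_{ik}$ is a function of $(Z_{-i},\Pi,U_i)$, and $Z_i$ has law $\pi_i$ given these variables. Pinsker's inequality and the chain rule bound the conditional mean of $\sum_jD_{ijk}^2$ by $2\,\mathrm{KL}(\pi_i\|\pi_i^{(k)})$. Thus

$$\sum_j\sum_{i\ne i'}\mathbb E[G_{ij}G_{i'j}]\le6\sum_{i,k}\mathbb E\Big[\Lambda_{ik}\mathbf 1\{U_{ik}>0\}\,\mathrm{KL}\big(\pi_i\|\pi_i^{(k)}\big)\Big]. \tag{20}$$

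**Step 4: Removing the future.** Let $\mathcal B=\{z:e_{ik}(z)\ge U_{ik}\}$. Since $\pi_i=\pi_i^{(k)}(\cdot\mid\mathcal B)$, the divergence in (20) equals $-\log\pi_i^{(k)}(\mathcal B)$.

Let $\pi'$ be the law formed from the first $k$ factors of $\pi_i^{(k)}$. Then $\pi'(\mathcal B)=J_{ik}/J(\tau_k,0)\ge J_{ik}$. Let $\mathcal H_k$ be the $\sigma$-field generated by $Z_{-i}$ and $(r_l,\tau_l,U_{il})_{l\le k}$. Given $\mathcal H_k$, the true law of $Z_i$ is $\pi'(\cdot\mid\mathcal B)$.

By Bayes' rule, $\pi'(\mathcal B)/\pi_i^{(k)}(\mathcal B)$ is the likelihood ratio of the later triples $(r_l,\tau_l,U_{il})_{l>k}$ under $\pi'$ against the true law. Its conditional mean is therefore at most 1, and Jensen's inequality gives

$$\mathbb E\big[\mathrm{KL}(\pi_i\|\pi_i^{(k)})\,\big|\,\mathcal H_k\big]\le\log(1/J_{ik}).$$

The factor $\Lambda_{ik}\mathbf 1\{U_{ik}>0\}$ is $\mathcal H_k$-measurable, and $\Lambda_{ik}\ge1$. Combining (18)–(20), the left side of (15) is at most

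$$\sum_{i,k}\Big(2\,\mathbb E\Big[\mathbf 1\{U_{ik}=0\}\log\frac1{J_{ik}}\Big]+8\,\mathbb E\Big[\Lambda_{ik}\mathbf 1\{U_{ik}>0\}\log\frac1{J_{ik}}\Big]\Big). \tag{21}$$

**Step 5: One channel use.** Fix $i,k$ and write $U=U_{ik}$ and $\Lambda=\Lambda_{ik}$. We use the integral $\int_0^\infty(1+r/s)^2\exp(-r/s)\,dr=5s$. Given $Z$ and the past, (16) yields

$$\mathbb E[\Lambda\mathbf 1\{U>0\}]\le\frac{5e_i}S,\qquad\mathbb E[\Lambda\,\tau U]\le\frac{10e_i}S. \tag{22}$$

The second bound holds because $U\le S$, $\mathbb E[\tau S]=2$, and $\tau$ is conditionally independent of $(r,U)$.

Given $\mathcal H_{k-1}$ instead, the law of $(r,\tau,U)$ is (16) with the square bracket replaced by $J(\tau,u)$. For the first term of (21), the inequality $J\log(1/J)\le1-J$ gives

$$\mathbb E\Big[\mathbf 1\{U=0\}\log\frac1{J_{ik}}\,\Big|\,\mathcal H_{k-1}\Big]\le\int_0^\infty S_{-i}^2\tau\exp(-\tau S_{-i})\big(1-J(\tau,0)\big)\,d\tau=\Pr[U>0\mid\mathcal H_{k-1}].$$

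By (22), the mean of this quantity is at most $5\,\mathbb E[e_i/S]$.

For the second term of (21), write $J=\exp(-\tau u)\tilde J$ with $\tilde J\le1$, and let $a=\log(m\log\Gamma)$. Then

$$\log(1/J)\le\tau u+a+\exp(-a)/\tilde J.$$

By (22), the first two parts contribute at most $(10+5a)\,\mathbb E[e_i/S]$. In the third part, $\tilde J$ cancels against the density. With $s=S_{-i}+u\in[1,\Gamma]$, its contribution is at most

$$\exp(-a)\int_1^\Gamma 5s\int_0^\infty\tau\exp(-\tau s)\,d\tau\,ds=5\exp(-a)\log\Gamma=\frac5m.$$

Finally $\sum_ie_i/S\le1$. Each $k$ therefore contributes at most $10+8(10+5a)+40=130+40a$ to (21), which proves (15). ∎

### E. Proofs of Theorem IV.3 and Proposition IV.2

*Proof of Theorem IV.3:* For a small absolute constant $c_1$, set

$$m=\min\Big\{n,\ \Big\lfloor\frac{c_1d}{\varepsilon^{2/q}\log(1/\varepsilon)}\Big\rfloor\Big\},\qquad\beta=200\varepsilon,\qquad R=\beta\sqrt{m/d}.$$

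We choose first $c_1$ and then $\varepsilon_0$ small enough. In particular, $m\ge1$ and $R\le1$.

Draw $Z_1,\dots,Z_m$ as in Lemma D.1, and define

$$f_i(\theta)=\frac n{4dm}\Big(\big(1-R\langle Z_i,\theta\rangle\big)^+\Big)^q\ \text{ for }i\le m,\qquad f_i=0\ \text{ for }i>m.$$

This instance lies in $\mathcal F_q$, because $(1+\sqrt d)^q\le4d$. With $V=\sum_iZ_i/\sqrt{md}$, we can write

$$4d\,f(\theta)=1-q\beta\langle V,\theta\rangle+\chi(\theta),\qquad\chi\ge0. \tag{23}$$

Put $x_i=R\langle Z_i,\theta\rangle$. For $q=1$, the remainder $\chi(\theta)$ is the average of $(x_i-1)^+$ over $i\le m$. For $q=2$, it is at most the average of $x_i^2$.

*An accurate output is correlated with $V$.* Let $\theta^\circ=V/\max\{\|V\|,0.01\}$, so that $\langle V,\theta^\circ\rangle\ge\|V\|-0.01$. At this point $|x_i|\le100|\beta+RN_i|$, where $N_i$ is a sum of $(m-1)d$ independent signs divided by $\sqrt{md}$. We bound the remainder in each case.

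- For $q=1$ and $\beta\le1/200$, Hoeffding's inequality gives $\mathbb E\chi(\theta^\circ)\le C'\exp(-c'/R^2)$ with absolute constants $c',C'$. Here $R^2\le4\cdot10^4c_1/\log(1/\varepsilon)$.
- For $q=2$, we have $\mathbb E\chi(\theta^\circ)\le10^4(\beta^2+R^2)$. Here $R^2\le4\cdot10^4c_1\varepsilon$.

In both cases, the choice of $c_1$ and $\varepsilon_0$ ensures $\mathbb E\chi(\theta^\circ)\le10^{-4}\beta$. Hence $\chi(\theta^\circ)\le\beta/100$ with probability at least $0.99$.

Since $4df^*\le4df(0)=1$ and $4d\nu\le\varepsilon$, an accurate output satisfies $4df(\hat\theta)\le4df(\theta^\circ)+2\varepsilon$. By (23),

$$\langle V,\hat\theta\rangle\ge\|V\|-0.03 \tag{24}$$

with probability at least $0.98$.

Now cap each received energy $e_{ik}=\kappa_i|x_{ik}|^2/\sigma^2$, for $i\le m$, at $100mK\rho$. By the power constraint and Markov's inequality, this alters the execution with probability at most $0.01$. The capped protocol thus satisfies (24) with probability at least $0.97$.

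We always have $\langle V,\hat\theta\rangle\ge-\|V\|$. Also $\mathbb E\|V\|^2=1$ and $\mathbb E\|V\|^4\le3$, so Hölder's inequality gives $\mathbb E\|V\|\ge1/\sqrt3$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle V,\hat\theta\rangle\ge\frac1{\sqrt3}-0.03-2\sqrt{0.03}\ge\frac15. \tag{25}$$

*The correlation requires many channel uses.* Reveal to the server all randomness of the protocol and the fading of the devices $i>m$. These devices hold no information about $Z$, so the server can compute and subtract their signals.

Given $Z$ and the past, the remaining output is $\mathcal{CN}(0,\sigma^2S_k)$. Its phase is uniform and independent of everything else. Its squared magnitude, divided by $\sigma^2$, is exponential with mean $S_k$. Conditioned on the revealed variables and the phases, Lemma D.1 therefore applies with $\Gamma=1+100m^2K\rho$.

Since $\|\hat\theta\|\le1$, the left side of (25) is at most the root mean square norm of the server's posterior mean of $V$. Hence

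$$\frac{md}{25}\le K\big(130+40\log(m\log\Gamma)\big).$$

If $K>md$, then (10) already holds. Otherwise $\log(m\log\Gamma)=\mathcal O(\log(d\log(3\rho)/\varepsilon))$, and (10) follows. ∎

*Proof of Proposition IV.2:* Choose a uniform sign $b$ and a uniform set of $m$ devices. Give these devices the loss $\lambda(1-b\theta_1)^2/4$, and give all others the zero loss. Then $f^*=0$. If $m\lambda/(4n)>\nu$, an accurate output must satisfy $b\hat\theta_1>0$.

Run the protocol on the all-zero instance with the same randomness, fading and noise. This run schedules one of the chosen devices with probability at most $Km/n$. If it does not, the two runs coincide and the output is independent of $b$. The success probability is thus at most $\frac12+\frac{Km}{2n}$, which forces $K\ge0.98n/m$.

The first claim follows from $m=1$ and $\lambda=n$. The second follows from $\lambda=1$ and $m=\lfloor4\nu n\rfloor+1\le5\nu n$. ∎

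## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[3] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[4] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," *IEEE Trans. Signal Process.*, 2024.

[5] H. Wen, N. Michelusi, O. Simeone, and H. Xing, "NCAirFL: CSI-free over-the-air federated learning based on non-coherent detection," arXiv:2411.13000, 2024.

[6] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

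[7] H. Chen and Z. Bozorgasl, "Resource-element energy difference for noncoherent over-the-air federated learning," arXiv:2605.07263, 2026.

[8] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[9] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[10] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" in *Proc. IEEE GLOBECOM*, 2021.

[11] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[12] S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[13] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

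[14] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying sums of norms," in *Proc. FOCS*, 2023.

[15] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff, "On coresets for logistic regression," in *Proc. NeurIPS*, 2018.

[16] H. Narayanan and A. Rakhlin, "Random walk approach to regret minimization," in *Proc. NeurIPS*, 2010.

[17] H. Asi and J. C. Duchi, "Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity," *SIAM J. Optim.*, 2019.

[18] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[19] P. S. Efraimidis and P. G. Spirakis, "Weighted random sampling with a reservoir," *Inf. Process. Lett.*, 2006.

[20] A. K. Mok and S. A. Ward, "Distributed broadcast channel access," *Computer Networks*, 1979.

[21] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, 2015, Sec. 2.1 (the method of Levin and Newman).

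[22] J. R. Birge and F. V. Louveaux, "A multicut algorithm for two-stage stochastic linear programs," *Eur. J. Oper. Res.*, 1988.

[23] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[24] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[25] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, 1988.
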